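\documentclass[aps,onecolumn,amsmath]{revtex4-1}
\usepackage{amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Counting the ground states of random quantum 3-SAT in the product-satisfiable phase}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the ground state entropy of random 3-QSAT with generic rank one projectors, at every clause density $\alpha$ below the product satisfiability threshold $\alpha_{ps}=0.917\dots$. For this model and range we prove the following.
(i) With high probability the ground space is spanned by product states, and its dimension is an explicit function of the interaction graph.
(ii) The entropy per qubit converges in probability. Its limit is the Bethe entropy of the minimal solution of a scalar cavity equation, whose messages are effective spins.
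(iii) This limit is also the global minimum of the Bethe functional.
The minimal solution is finite for $\alpha<\alpha_{ps}$ and has an atom at infinity for $\alpha>\alpha_{ps}$.
The proof regards the manifold of product solutions as the large spin limit of the quantum problem, and integrates from that limit down to spin one half.
\end{abstract}

\maketitle

\section{Introduction}

Much of what is known about random classical constraint satisfaction is organized around the logarithm of the number of solutions. The cavity method predicts this entropy, and in many models the prediction is now a theorem. In quantum satisfiability (QSAT)~\cite{Bravyi,GN} the solutions form a vector space, and the entropy is the logarithm of its dimension. The constraints do not commute, so there is no evident set of configurations to count, and it is not clear what a cavity message should be.

Hsu, Laumann, L\"auchli, Moessner and Sondhi~\cite{Hsu} approached random QSAT through its restriction to product states. This is a classical model of unit vectors, which they called PSAT and treated numerically by the cavity method. Take $N$ qubits and $M=\alpha N$ clauses. For $\alpha<\alpha_{ps}$ the zero energy states of PSAT are governed by dimer coverings of the interaction graph, and they have $N-M$ complex zero modes. The question behind that work is how much of the quantum problem the classical one captures. At zero energy it has three parts:
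\begin{itemize}
\item Do the product solutions span the quantum ground space?
\item Is the dimension of that space a simple function of the graph?
\item What is the entropy per qubit in the thermodynamic limit?
\end{itemize}
The first two were posed in Ref.~\cite{LLMSS}. Numerics on small graphs show that the answer to the first can be negative~\cite{LLMSS,LMRV}.

Here we answer all three for random 3-QSAT with generic rank one projectors and $\alpha<\alpha_{ps}$. The main result is the answer to the third. A qubit attached to a satisfied subtree behaves, for the purpose of counting, like a spin with $2+\mu$ states, and the fields $\mu$ obey
\begin{align}
\label{eq:cavity0}
\mu\ \overset{d}{=}\ \sum_{m=1}^{d}\frac{(1+\mu_{m,1})(1+\mu_{m,2})}{3+\mu_{m,1}+\mu_{m,2}},
\qquad d\sim\mathrm{Poisson}(3\alpha).
\end{align}
The entropy is the Bethe entropy of the minimal solution (Theorem~\ref{thm:main}). The range covered includes the densities above $\alpha_{hc}=0.818\dots$, where the graph has a hypercore and Eq.~\eqref{eq:cavity0} has a second solution, infinite on the core. There the recursion remembers its boundary condition, so decay of correlations cannot be used to select the solution.

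We use the classical model for this purpose. We give each qubit $2+h$ states, and show that the cavity equation bounds the derivative of the entropy in $h$ from one side, whatever the boundary condition. As $h\to\infty$ the degeneracy becomes $h^{N-M}$ times the number of dimer coverings. Integrating down from this limit gives a lower bound at $h=0$, and an interpolation argument gives the matching upper bound. Both steps rest on a positivity property that comes from a vanishing theorem on the variety of product solutions.

Earlier rigorous work on this entropy gave one-sided bounds. Upper bounds come from exactly solved trees~\cite{BMR} and from a slice rank inequality~\cite{Rav}. Lower bounds come from the quantum Lov\'asz local lemma~\cite{AKS} and its Shearer form, which Ref.~\cite{SMLM} evaluated by a classical cavity calculation. Shearer's bound is attained in large local dimension~\cite{HLSZ}, but for qubits it already fails to be exact for three clauses on a common site. Morampudi \emph{et al.}~\cite{Morampudi} estimated the entropy near $\alpha_{ps}$ from the dimer coverings of the core. Ground spaces of two-body problems are well understood~\cite{BOE,JWZ}, and product solutions have been studied by algebraic geometry in Refs.~\cite{ABGS,AGR,LMRV}.

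Several of our tools are borrowed. Koszul complexes on products of projective spaces are standard in elimination theory~\cite{WZ}. The interpolation follows Franz and Leone~\cite{FL,PT}. Integrating a one-sided message passing bound is the idea of the Maxwell construction in coding theory~\cite{MMU}. Our treatment of large spin draws on the theory of matchings in sparse graphs~\cite{BLS,Schrijver,Gurvits,Lelarge,ACFK}.

Section~\ref{sec:model} defines the model and states the theorem. Section~\ref{sec:finite} counts ground states at finite size. Section~\ref{sec:cavity} develops the cavity equation, and Section~\ref{sec:bounds} proves the two bounds. Section~\ref{sec:end} discusses what remains open. Two estimates on random graphs are proved in the Appendix.

\section{Model}
\label{sec:model}

An interaction graph $G$ consists of $N$ qubits and $M$ clauses, each clause $m$ being attached to a set $\partial m$ of three qubits. The Hamiltonian and its zero energy degeneracy are
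\begin{align}
H=\sum_{m}|\phi^m\rangle\langle\phi^m|,\qquad R_G=\dim\ker H ,
\end{align}
where $|\phi^m\rangle$ is a unit vector on the qubits $\partial m$. The projectors are \emph{generic}, meaning that they avoid a proper algebraic subset. This holds almost surely for independent Haar random vectors. Generic projectors minimize $R_G$~\cite{LMSS}, so our count is also a lower bound for every other choice.

In the random ensemble each triple is a clause independently with probability $\alpha N/\binom N3$. Up to $o(1)$ in total variation, this is the same as drawing $\mathrm{Poisson}(\alpha N)$ independent uniform triples, and we use the latter description. ``With high probability'' refers to $N\to\infty$ at fixed $\alpha$.

A \emph{dimer covering} assigns to each clause one of its qubits, using no qubit twice. Let $D_G$ be the number of dimer coverings. We need three known facts.
\begin{itemize}
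\item If $D_G>0$, there is a zero energy product state for every choice of projectors~\cite{LLMSS}.
\item For $\alpha<\alpha_{ps}=0.917\dots$, with high probability $D_G>0$. For $\alpha>\alpha_{ps}$, with high probability the clauses of the hypercore outnumber its qubits by $\Omega(N)$~\cite{DM,MRZ,Cuckoo}.
\item The graph converges locally to the \emph{Poisson tree}, in which each qubit has $\mathrm{Poisson}(3\alpha)$ child clauses and each clause has two child qubits. Neighborhoods of finitely many random qubits are asymptotically independent, and empirical averages of bounded local functions converge in probability.
\end{itemize}

For $\mu,\mu_1,\mu_2\ge0$ put
\begin{align}
\eta(\mu)=\frac{1+\mu}{2+\mu},\qquad
w(\mu_1,\mu_2)=\frac{\eta_1\eta_2}{1-\eta_1\eta_2}=\frac{(1+\mu_1)(1+\mu_2)}{3+\mu_1+\mu_2},
\end{align}
where $\eta_j=\eta(\mu_j)$. Both functions are increasing. Hence the iterates of Eq.~\eqref{eq:cavity0}, started from $\mu=0$, increase to a law $\pi_*$ on $[0,\infty]$. We call it the \emph{minimal solution}.

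A law $\pi$ on $[0,\infty)$ is \emph{admissible} if $\E\log(2+\mu)<\infty$. Its Bethe entropy is
\begin{align}
\label{eq:bethe}
\B(\pi)=\E\log\Big(2+\sum_{m=1}^d w(\mu_{m,1},\mu_{m,2})\Big)
+3\alpha\,\E\log(1-\eta_1\eta_2)-2\alpha\,\E\log(1-\eta_1\eta_2\eta_3),
\end{align}
where $d\sim\mathrm{Poisson}(3\alpha)$ and all fields are independent with law $\pi$. Each term is finite, because $w\le1+\min(\mu_1,\mu_2)$ and $1-\eta_1=1/(2+\mu_1)$.

\begin{theorem}
\label{thm:main}
Consider random 3-QSAT with generic rank one projectors at fixed density $0<\alpha<\alpha_{ps}$.
\begin{enumerate}
\item[(a)] With high probability $\ker H$ is spanned by product states, and $R_G=Z_G(0)$ for the polynomial $Z_G$ of Eq.~\eqref{eq:Z}.
\item[(b)] The law $\pi_*$ is admissible, and $N^{-1}\log R_G\to\B(\pi_*)$ in probability.
\item[(c)] $\B(\pi_*)\le\B(\pi)$ for every admissible $\pi$.
\end{enumerate}
For $\alpha>\alpha_{ps}$, in contrast, $\pi_*(\{\infty\})>0$.
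\end{theorem}

\section{Finite-size counting}
\label{sec:finite}

\subsection{The counting polynomial}

For a set $S$ of clauses, let $d_i(S)$ be the number of them that contain qubit $i$. Let $\partial S$ be the set of qubits with $d_i(S)\ge1$, and let $n_2(S)$ and $n_3(S)$ count those with $d_i(S)=2$ and $d_i(S)\ge3$. Define
\begin{align}
\label{eq:Z}
Z_G(h)=\sum_{S\subseteq G}(-1)^{|S|}\prod_{i=1}^N\big(2+h_i-d_i(S)\big).
\end{align}
This is affine in each field $h_i$. A scalar argument means that all fields are equal. Adding a clause on a triple $T$ gives
\begin{align}
\label{eq:add}
Z_{G+T}(h)=Z_G(h)-Z_G(h-\one_T).
\end{align}
For $d$ clauses that share one qubit and are otherwise disjoint, $Z_G(0)=3^d(2+d/3)$. This is the sunflower count of Ref.~\cite{BMR}.

On a general graph $Z_G(0)$ differs from $R_G$. The obstruction is a subgraph that is almost 3-regular. Call $G$ \emph{$L$-tame} if
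\begin{align}
\label{eq:tame}
n_3(S)\ge|S|-L\quad\Longrightarrow\quad|\partial S|\ge2|S|
\qquad\text{for every }S\subseteq G.
\end{align}
The conclusion of \eqref{eq:tame} implies
\begin{align}
\label{eq:tame2}
n_2(S)+2n_3(S)\le3|S|-|\partial S|\le|S|.
\end{align}

\begin{proposition}
\label{prop:koszul}
Let $G$ be $L$-tame with $L\ge1$.
\begin{enumerate}
\item[(a)] For disjoint sets of qubits $P,U$ with $|U|\le L$,
\[
c(P,U):=\sum_{S\subseteq G}(-1)^{|S|}\prod_{i\notin P}\big(2-\one_U(i)-d_i(S)\big)\ \ge0 .
\]
\item[(b)] If $D_G>0$ and the projectors are generic, then $\ker H$ is spanned by product states and $R_G=Z_G(0)\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We use standard facts from Refs.~\cite{Hartshorne,Lazarsfeld}. Let $Y$ be the product of one copy of $\mathbb{CP}^1$ for each $i\notin P$. For each clause choose a generic form that is linear in each spinor $z_i$ with $i\in\partial m\setminus P$. These linear systems have no base points. By Bertini's theorem, the common zero scheme $X$ is empty or smooth of codimension $M$. The Koszul complex of the forms therefore resolves $\mathcal O_X$.

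Twist by the line bundle $\mathcal L$ of degree $1-\one_U(i)$ on the $i$th factor. This gives an exact sequence
\begin{align}
\label{eq:koszul}
0\to K_M\to\dots\to K_1\to K_0\to\mathcal L|_X\to0,\qquad
K_j=\bigoplus_{|S|=j}\ \bigotimes_{i\notin P}\mathcal O_i\big(1-\one_U(i)-d_i(S)\big).
\end{align}
On $\mathbb{CP}^1$ the bundle $\mathcal O(n)$ has Euler characteristic $n+1$. It has only $H^0$ if $n\ge0$, only $H^1$ if $n\le-2$, and no cohomology if $n=-1$. By the K\"unneth formula, $\chi(\mathcal L|_X)=c(P,U)$. Moreover, the summand labeled $S$ can have cohomology only in one degree $p(S)$, the number of its factors of degree at most $-2$. Thus
\begin{align}
p(S)\le n_3(S)+\min\big(|U|,n_2(S)\big).
\end{align}

Let $C_0=\mathcal L|_X$, and for $j\ge1$ let $C_j$ be the image of $K_j$ in $K_{j-1}$. The short exact sequences $0\to C_{j+1}\to K_j\to C_j\to0$ show that
\begin{align}
\label{eq:chase}
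H^{p+n}(K_{j+n})=0\ \text{ for all }n\ge0\quad\Longrightarrow\quad H^p(C_j)=0 .
\end{align}

(a) If $n_3(S)<|S|-L$, then $p(S)<|S|$. Otherwise \eqref{eq:tame2} gives $p(S)\le|S|$. By \eqref{eq:chase} with $j=0$, the sheaf $\mathcal L|_X$ has no higher cohomology. Hence $c(P,U)=\dim H^0(\mathcal L|_X)\ge0$.

(b) Take $P=U=\emptyset$ and the forms $\phi_m(z)=\langle\phi^m|\bigotimes_{i\in\partial m}z_i\rangle$, so that $X$ is the variety of product solutions. We claim that $n_3(S)\le|S|-2$ whenever $|S|\ge2$. Otherwise \eqref{eq:tame2} gives $2(|S|-1)\le|S|$, so $|S|=2$ and $n_3(S)\ge1$, which is impossible. Since also $p(S)=0$ for $|S|=1$, Eq.~\eqref{eq:chase} yields $H^1(C_1)=H^1(C_2)=0$. Therefore
\begin{align}
H^0(K_1)\to H^0(K_0)\to H^0(\mathcal L|_X)\to0
\end{align}
is exact.

The space $H^0(K_0)$ of multilinear forms is the dual of the $N$ qubit Hilbert space. The image of $H^0(K_1)$ is spanned by the products $\phi_m g$, with $g$ multilinear in the qubits outside $\partial m$. Its annihilator is exactly $\ker H$. Hence $R_G=\dim H^0(\mathcal L|_X)=Z_G(0)$. Since $X$ is reduced, exactness also says that this image consists of all multilinear forms vanishing at the points of $X$. Its annihilator is then the span of those points. Finally, $X$ is nonempty because $D_G>0$.
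\end{proof}

By Lemma~\ref{lem:tame} in the Appendix, there is a sequence $L=L_N\to\infty$ such that a graph of at most $N$ independent uniform triples is $L$-tame with high probability. Fix such a sequence with $3\le L\le N$. Call $G$ \emph{good} if it is $L$-tame and $D_G>0$. Goodness is preserved when clauses are deleted, and it holds with high probability for $\alpha<\alpha_{ps}$. This proves Theorem~\ref{thm:main}(a).

\subsection{Positivity}

The sum \eqref{eq:Z} alternates, but Proposition~\ref{prop:koszul}(a) lets us treat it locally as a sum of positive terms. Let $G$ be $L$-tame, let $h\ge0$, and let $y$ be a vector supported on a set $U$ of at most $L$ qubits. In $Z_G(h-y)$, split the $i$th factor as $h_i+(2-d_i(S))$ for $i\notin U$, and as $(1+h_i-y_i)+(1-d_i(S))$ for $i\in U$. Expanding gives
\begin{align}
\label{eq:mixture}
Z_G(h-y)=\sum_{A\subseteq U}c_A\prod_{i\in A}(1+h_i-y_i),\qquad
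c_A=\sum_{P\cap U=\emptyset}c(P\cup A,U\setminus A)\prod_{i\in P}h_i\ \ge0 .
\end{align}
The case $U=\emptyset$ says that $Z_G$ has nonnegative coefficients. So for good $G$ we have $Z_G(h)\ge1$, and for $|T|\le L$ we may define
\begin{align}
\tau_T=\frac{Z_G(h-\one_T)}{Z_G(h)}\in[0,1].
\end{align}
By \eqref{eq:add}, a new clause on $T$ multiplies $Z_G$ by $1-\tau_T$. Since $Z_G$ is affine in $h_i$, we also have $\partial_{h_i}\log Z_G=1-\tau_{\{i\}}$.

The connection with PSAT appears at large field. Lowering $h_i$ by one acts on multiaffine polynomials as $1-\partial_{h_i}$. Hence
\[
Z_G(h)=\prod_m\Big(1-\prod_{i\in\partial m}(1-\partial_{h_i})\Big)\prod_i(2+h_i),
\]
whose part of degree $N-M$ is $\prod_m(\sum_{i\in\partial m}\partial_{h_i})\prod_ih_i$. This has one term for each dimer covering, with a factor $h_i$ for each classical zero mode. For good $G$ and uniform $h\ge0$ we conclude that
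\begin{align}
\label{eq:classical}
Z_G(h)\ge D_G\,h^{N-M}.
\end{align}

\section{Cavity approach}
\label{sec:cavity}

\subsection{Cavity method}

Fix a uniform field $h\ge0$. On a rooted tree, set $\mu_i=h$ at depth $r$ and compute toward the root by
\begin{align}
\label{eq:cavity}
\mu_i=h+\sum_{m\text{ child of }i}w_{m\to i},\qquad w_{m\to i}=w(\mu_j,\mu_l),
\end{align}
where $j,l$ are the children of $m$. Call the value at the root $\mu^{(r)}$. It increases with $r$ and when branches are added to the tree. On the Poisson tree we write $\mu_h$ for its limit as $r\to\infty$. Thus $\mu_0$ has law $\pi_*$.

For a set $T$ of qubits in $G$, the \emph{$r$-neighborhood} of $T$ consists of $T$, the clauses that contain a qubit within distance $r$ of $T$, and the qubits of those clauses.

\begin{lemma}
\label{lem:onesided}
Let $G$ be good. Suppose that the $r$-neighborhood of $T$ has at most $L$ qubits and is a disjoint union of trees, one for each $i\in T$. Then at uniform field $h\ge0$,
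\[
\tau_T\ge\prod_{i\in T}\eta\big(\mu_i^{(r)}\big).
\]
\end{lemma}

\begin{proof}
Delete the clauses of the neighborhood and the qubits at depth at most $r$. Apply \eqref{eq:mixture} to the remaining graph, with $U$ the set of qubits at depth $r+1$. Substituting in \eqref{eq:Z}, we obtain for $y$ supported on $T$
\begin{align}
\label{eq:treesum}
Z_G(h-y)=\sum_{A\subseteq U}c_A\prod_{i\in T}f_i^A(y_i),\qquad c_A\ge0 .
\end{align}
Here $f^A_i(y)$ is the sum \eqref{eq:Z} for the subtree below $i$, with the field at $i$ lowered by $y$ and with modified boundary factors. A qubit $j\in A$ has factor $1+h-d_j(S)$, and a qubit in $U\setminus A$ has factor $1$.

Fix $A$, and write $f_i^A(y)=a_i(1-y)+b_i$ at every qubit of the neighborhood. On $U$ the pair $(a_i,b_i)$ is $(1,h)$ or $(0,1)$. For a clause $m$ with children $j,l$, put
\[
v_m=b_jb_l,\qquad u_m=(a_j+b_j)(a_l+b_l)-b_jb_l .
\]
Its branch contributes $u_m+v_m$ if $m\notin S$ and $-v_m$ if $m\in S$. Summing over subsets of the child clauses of $i$ gives
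\begin{align}
a_i=\prod_mu_m,\qquad b_i=(1+h)\prod_mu_m+\sum_mv_m\prod_{n\ne m}u_n .
\end{align}
All of these numbers are nonnegative, by induction from the boundary.

We claim that $b_i\ge(1+\mu_i)a_i$, or equivalently $b_i\ge\eta_i(a_i+b_i)$, at every depth up to $r$. At depth $r$ this holds because $\mu_i=h$. If it holds for the children $j,l$ of $m$, then $v_m\ge\eta_j\eta_l(u_m+v_m)$, that is, $v_m\ge w_{m\to i}u_m$. The claim for $i$ follows. At each root we therefore have $f_i^A(1)\ge\eta(\mu_i^{(r)})f_i^A(0)$ for every $A$. Insert this in \eqref{eq:treesum}.
\end{proof}

\subsection{The minimal solution}

A minimal solution of a monotone recursion can jump as a parameter is varied. The next lemma rules this out for the parameter $h$.

\begin{lemma}
\label{lem:scaling}
Let $0\le h\le h'$ and $\theta=(h'+\frac12)/(h+\frac12)$. On every locally finite rooted tree, the limiting messages satisfy
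\[
\mu_h+\tfrac12\le\mu_{h'}+\tfrac12\le\theta\big(\mu_h+\tfrac12\big),\qquad w_h\le w_{h'}\le\theta w_h .
\]
\end{lemma}

\begin{proof}
In the variables $\nu=\mu+\frac12$ the recursion reads $\nu=h+\frac12+\sum w$, with
$w=(\nu_1+\frac12)(\nu_2+\frac12)/(\nu_1+\nu_2+2)$. We have
\[
(\nu_1\partial_{\nu_1}+\nu_2\partial_{\nu_2})\log w
=1-\frac1{2\nu_1+1}-\frac1{2\nu_2+1}+\frac2{\nu_1+\nu_2+2}\le1,
\]
because the two subtracted terms add up to at least $2/(\nu_1+\nu_2+1)$. So multiplying $\nu_1$ and $\nu_2$ by $\theta\ge1$ multiplies $w$ by at most $\theta$. The bounds follow by monotonicity and induction on $r$, and they pass to the limit.
\end{proof}

\begin{lemma}
\label{lem:finite}
If $\alpha<\alpha_{ps}$, then $\E\log(2+\mu_h)<\infty$ for every $h\ge0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:scaling} we may take $h=0$. Choose $\alpha'\in(\alpha,\alpha_{ps})$ and add uniform clauses one at a time, from density $\alpha$ to density $\alpha'$. With high probability all of the graphs are good. In that case $1\le Z_G(0)\le2^N$ throughout, so the decrements $-\log(1-\tau_T)$ sum to at most $N\log2$.

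Bound each decrement below by Lemma~\ref{lem:onesided}. The three neighborhoods converge to independent Poisson trees of density at least $\alpha$. Fatou's lemma, followed by $r\to\infty$, gives
\[
(\alpha'-\alpha)\,\E\big[-\log(1-\eta_1\eta_2\eta_3)\big]\le\log2
\]
for independent fields of law $\pi_*$. Hence $\mu_0<\infty$ almost surely.

Let $F(x)=\Prob(\mu_0>x)$. Since $w\le1+\min(\mu_1,\mu_2)$ and $\alpha<1$, Eq.~\eqref{eq:cavity0} gives
\[
F\big(n(1+x)\big)\le\Prob(d>n)+3F(x)^2 .
\]
Choose $x_0\ge1$ with $F(x_0)\le1/12$, and an integer $n\ge1$ with $\Prob(d>n+j)\le2^{-j}/48$ for all $j\ge0$. Set $x_{j+1}=(n+j)(1+x_j)$. By induction $F(x_j)\le2^{-j}/12$, while $\log x_j=O(j\log j)$. The logarithmic moment is therefore finite.
\end{proof}

\subsection{Cavity thermodynamics}

Assume $\alpha<\alpha_{ps}$. Let $\mu_1,\mu_2,\mu_3$ be the values of $\mu_h$ on three independent Poisson trees, which we picture as joined by a clause. Put $q_j=1-\eta_j=1/(2+\mu_j)$ and $w=w(\mu_1,\mu_2)$. The qubit, edge and clause normalizations seen from the third leg are
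\begin{align}
Z_v=2+\mu_3+w,\qquad Z_e=1+wq_3=q_3Z_v,\qquad Z_c=1-\eta_1\eta_2\eta_3=(1-\eta_1\eta_2)Z_e .
\end{align}
Define the \emph{occupation} of that leg by
\begin{align}
\label{eq:x}
x=\frac{w}{Z_v}=1-\frac1{Z_e}=\frac{q_3\eta_1\eta_2}{Z_c}.
\end{align}
The Bethe entropy in the field $h$ is
\begin{align}
\label{eq:sh}
s(h)=\E\log(2+\mu_h)+\alpha\,\E\log Z_c-3\alpha\,\E\log Z_e ,
\end{align}
and $s(0)=\B(\pi_*)$.

We use the Poisson identity in the following form. The expectation of a sum over the child clauses of the root equals $3\alpha$ times the expectation for one additional independent clause. After that clause is added, $2+\mu_h$ becomes $Z_v$.

\begin{lemma}
\label{lem:area}
For every $\Lambda\ge0$,
\[
s(\Lambda)-s(0)=\int_0^\Lambda\E\,\frac1{2+\mu_h}\,dh .
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:scaling}, $\log w$ and $\log q_j$ are almost surely 2-Lipschitz in $h$. The logarithms in \eqref{eq:sh} are then uniformly Lipschitz, and we may differentiate under the expectations for almost every $h$. Denote this derivative by a dot. The Poisson identity, the symmetry among the three legs, and \eqref{eq:x} give
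\begin{align*}
\frac{d}{dh}\E\log(2+\mu_h)&=\E\frac1{2+\mu_h}+3\alpha\,\E\Big[x\,\frac{\dot w}{w}\Big],\\
\frac{d}{dh}\E\log Z_c&=3\,\E\Big[x\,\frac{\dot q_3}{q_3}\Big],\\
\frac{d}{dh}\E\log Z_e&=\E\Big[x\Big(\frac{\dot w}{w}+\frac{\dot q_3}{q_3}\Big)\Big].
\end{align*}
All terms containing $x$ cancel in \eqref{eq:sh}.
\end{proof}

The occupations form a fractional dimer configuration on the tree. The unoccupied fractions of a qubit and of a clause are
\begin{align}
\sigma=\frac{2+h}{2+\mu_h},\qquad
\rho=1-\frac{q_1\eta_2\eta_3+q_2\eta_1\eta_3+q_3\eta_1\eta_2}{Z_c}.
\end{align}
Consider three independent events of probabilities $q_j$. Then $\rho$ is the probability that at least two occur, given that at least one does. Hence
\begin{align}
\label{eq:rho}
0\le\rho\le3\max_jq_j\le\frac3{2+h}.
\end{align}
So at large field the clauses are almost covered. With $g(x)=-x\log x+(1-x)\log(1-x)$, define the dimer entropy
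\begin{align}
s_D(h)=3\alpha\,\E g(x)-\E[\sigma\log\sigma].
\end{align}

\begin{lemma}
\label{lem:dimerentropy}
$s_D(h)\ge s(h)-\big(1-\alpha+\frac3{2+h}\big)\log(2+h)$.
\end{lemma}

\begin{proof}
Equation~\eqref{eq:x} gives $x(1-x)=\eta_1\eta_2/(Z_vZ_c)\le1/(Z_vZ_c)$. Therefore
\[
g(x)=-x\log[x(1-x)]+\log(1-x)\ge x\log Z_v+x\log Z_c-\log Z_e .
\]
By the Poisson identity and by symmetry,
\[
3\alpha\,\E[x\log Z_v]=\E[(1-\sigma)\log(2+\mu_h)],\qquad
3\,\E[x\log Z_c]=\E[(1-\rho)\log Z_c]\ge\E\log Z_c .
\]
Also $-\sigma\log\sigma=\sigma\log(2+\mu_h)-\sigma\log(2+h)$. Adding these, we find $s_D(h)\ge s(h)-\E[\sigma]\log(2+h)$. Finally $1-\E\sigma=3\alpha\,\E x=\alpha(1-\E\rho)$, and \eqref{eq:rho} bounds $\E\rho$.
\end{proof}

\section{Upper and lower bounds}
\label{sec:bounds}

We take $\alpha<\alpha_{ps}$ until the last paragraph of this section.

\subsection{Upper bound}

Fix an admissible law $\pi$. We interpolate over a time $t\in[0,1]$ between cavity fields and real clauses.

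Real clauses arrive on uniform triples at rate $\alpha N$. A clause is accepted only if the graph remains good, and $G_t$ is the graph of accepted clauses. With high probability nothing is rejected, and $G_1$ is the random graph $G$. The expected number of rejections is thus $o(N)$. If $\delta_t$ is the probability that a clause arriving at time $t$ is rejected, it follows that $\int_0^1\delta_t\,dt=o(1)$.

Independently, at time $t$ each qubit carries $\mathrm{Poisson}(3\alpha(1-t))$ \emph{cavity clauses}. Each is a pair of independent fields $\mu_1,\mu_2$ of law $\pi$. Let $h_i$ be the sum of $w(\mu_1,\mu_2)$ over the cavity clauses at $i$, and set
\begin{align}
\Phi(t)=\frac1N\,\E\log\Big[Z_{G_t}(h)\prod_{\text{cavity clauses}}(1-\eta_1\eta_2)\Big].
\end{align}
Then $\Phi(0)$ is the sum of the first two terms of \eqref{eq:bethe}, and $\Phi(1)=N^{-1}\E\log Z_{G_1}(0)$.

An extra cavity clause at $i$ multiplies the bracket by
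\[
(1-\eta_1\eta_2)\big(1+w(1-\tau_{\{i\}})\big)=1-\eta_1\eta_2\tau_{\{i\}} .
\]
With $T$ a uniform triple and $i$ a uniform qubit, we obtain
\begin{align}
\label{eq:deriv}
\Phi'(t)=\alpha\,\E\big[\one_{T\text{ accepted}}\log(1-\tau_T)\big]-3\alpha\,\E\log\big(1-\eta_1\eta_2\tau_{\{i\}}\big).
\end{align}

\begin{lemma}
\label{lem:convex}
For good $G$, any vector $h\ge0$ and any integer $n\ge1$,
\[
\E_T\,\tau_T^n\ge\big(\E_i\,\tau_{\{i\}}^n\big)^3-3/L .
\]
\end{lemma}

\begin{proof}
Choose a uniform set $U$ of $L$ qubits. Using \eqref{eq:mixture}, draw $A\subseteq U$ with probability $c_A\prod_{i\in A}(1+h_i)/Z_G(h)$. Put $\xi_i=h_i/(1+h_i)$ for $i\in A$, and $\xi_i=1$ otherwise. Then $\tau_T=\langle\prod_{i\in T}\xi_i\rangle$ for all $T\subseteq U$, where the brackets denote the average at fixed $U$.

Let $\zeta_i\in[0,1]$ be the product of the $\xi_i$ from $n$ independent draws, so that $\tau_T^n=\langle\prod_{i\in T}\zeta_i\rangle$. Let $\bar\zeta$ be the mean of $\zeta_i$ over $U$. Three independent uniform elements of $U$ are distinct except with probability at most $3/L$. The average of $\tau_T^n$ over triples in $U$ is therefore at least $\langle\bar\zeta^{\,3}\rangle-3/L$. Average over $U$ and apply Jensen's inequality, using $\E_U\langle\bar\zeta\rangle=\E_i\tau_{\{i\}}^n$.
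\end{proof}

Write $X_n=\E_i\tau_{\{i\}}^n$ and $Y_n=\E\eta_1^n$. Expand both logarithms in \eqref{eq:deriv}. In the first, keep only the terms $n\le n_0$, which can only increase it. Lemma~\ref{lem:convex} and the inequality $3XY^2-X^3\le2Y^3$ for $X,Y\ge0$ give
\[
\frac{\Phi'(t)}{\alpha}\le\sum_{n\le n_0}\frac{2Y_n^3+3/L+\delta_t}{n}+3\sum_{n>n_0}\frac{Y_n^2}{n}.
\]
Here $\sum_nY_n^2/n=-\E\log(1-\eta_1\eta_2)<\infty$ and $\sum_nY_n^3/n=-\E\log(1-\eta_1\eta_2\eta_3)$. Integrate over $t$, let $N\to\infty$, and then let $n_0\to\infty$. The result is
\begin{align}
\label{eq:upper}
\limsup_{N\to\infty}\frac1N\,\E\log Z_{G_1}(0)\le\B(\pi).
\end{align}

\subsection{Large spin}

We next show that the finite graph has at least as many dimer coverings as the cavity solution predicts.

\begin{lemma}
\label{lem:dimers}
There is a function $\epsilon(\Lambda)$, tending to zero as $\Lambda\to\infty$, such that for each large fixed $\Lambda$, with high probability
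\[
\frac1N\log D_G\ge s_D(\Lambda)-\epsilon(\Lambda).
\]
\end{lemma}

\begin{proof}
\emph{A fractional matching.} Work at field $\Lambda$ and depth $r\ge1$. If the $r$-neighborhood of $i$ is a tree, set $x_{im}=w_{m\to i}/(2+\mu_i^{(r)})$, using the messages computed on that tree. Otherwise set $x_{im}=0$. Then divide the three occupations of each clause $m$ by $\max(1,\sum_ix_{im})$. The resulting slacks $\sigma_i=1-\sum_mx_{im}$ and $\rho_m=1-\sum_ix_{im}$ are nonnegative.

These are bounded local functions. On the Poisson tree they tend almost surely to $x$, $\sigma$ and $\rho$ as $r\to\infty$. By local convergence and \eqref{eq:rho}, for a large enough fixed $r$ we have with high probability
\begin{align}
\label{eq:frac}
\sum_m\rho_m\le\frac{4N}{\Lambda},\qquad
\sum_{m}\sum_{i\in\partial m}g(x_{im})-\sum_i\sigma_i\log\sigma_i\ge N\Big(s_D(\Lambda)-\frac1\Lambda\Big).
\end{align}
Rescaling all occupations by a factor $1-O(1/N)$ changes these sums by $o(N)$. We may thus assume that \eqref{eq:frac} holds and that $J=\sum x_{im}$ is an integer.

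\emph{Counting matchings.} We use Gurvits's form of Schrijver's inequality~\cite{Schrijver,Gurvits}. If $\mathsf A$ is a square 0--1 matrix and $\mathsf X$ is doubly stochastic and supported on the nonzero entries of $\mathsf A$, then $\log\operatorname{per}\mathsf A\ge\sum_{a,b}g(\mathsf X_{ab})$.

Put $n=N-J$ and $n'=M-J$. Extend the clause--qubit incidence matrix by $n$ rows adjacent to all qubits and $n'$ columns adjacent to all clauses, with zeros where the new rows and columns meet. Its permanent is $n!\,n'!\,W_J$, where $W_J$ is the number of matchings of size $J$. Extend $x$ by the entries $\sigma_i/n$ and $\rho_m/n'$, which makes it doubly stochastic.

Since $g(y)\ge-y\log y-y$, the new rows contribute at least $n\log n-n-\sum_i\sigma_i\log\sigma_i$. The new columns contribute at least $n'\log n'-n'$. Stirling's formula and \eqref{eq:frac} now give
\begin{align}
\log W_J\ge N\big(s_D(\Lambda)-1/\Lambda\big)-O(\log N).
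\end{align}

\emph{Completing the matchings.} By Lemma~\ref{lem:expansion}, there is $\kappa=\kappa(\alpha)>0$ such that with high probability $|\partial S|\ge(1+\kappa)|S|$ for all $S$. Suppose a matching leaves a set $S_0$ of $u\ge1$ clauses uncovered. Let $S_{j+1}$ consist of $S_0$ and the clauses matched to qubits of $\partial S_j$. As long as $\partial S_j$ contains no free qubit, $|S_{j+1}|\ge(1+\kappa)|S_j|$. So there is an augmenting path through at most $1+\log(N/u)/\log(1+\kappa)$ clauses.

Sum this over $u\le M-J\le4N/\Lambda$. Every matching of size $J$ can be turned into a dimer covering by changing at most $\ell=CN\Lambda^{-1}\log\Lambda$ clauses, where $C$ depends only on $\kappa$. A given covering arises from at most $\sum_{j\le\ell}\binom Nj3^j$ matchings. The logarithm of this number, divided by $N$, tends to zero as $\Lambda\to\infty$, uniformly in $N$.
\end{proof}

\subsection{Lower bound}

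For good $G$,
\[
\log Z_G(\Lambda)-\log Z_G(0)=\int_0^\Lambda\sum_i\big(1-\tau_{\{i\}}\big)\,dh .
\]
Fix $r$. With high probability Lemma~\ref{lem:onesided} applies to all but $o(N)$ qubits, and gives $1-\tau_{\{i\}}\le1/(2+\mu_i^{(r)})$. Each remaining term is at most one. Use local convergence, take $r$ large, and apply Lemma~\ref{lem:area}. For every $\varepsilon>0$ we find, with high probability,
\begin{align}
\frac1N\log Z_G(0)\ge\frac1N\log Z_G(\Lambda)-s(\Lambda)+s(0)-\varepsilon .
\end{align}
By \eqref{eq:classical} and Lemmas~\ref{lem:dimers} and~\ref{lem:dimerentropy}, with high probability
\[
\frac1N\log Z_G(\Lambda)-s(\Lambda)\ge
(1-\alpha)\log\frac{\Lambda}{2+\Lambda}-\frac{3\log(2+\Lambda)}{2+\Lambda}-\epsilon(\Lambda)-\varepsilon .
\]
The right side tends to $-\varepsilon$ as $\Lambda\to\infty$. Since $s(0)=\B(\pi_*)$, we have proved that for every $\varepsilon>0$
\begin{align}
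\label{eq:lower}
\Prob\Big[\frac1N\log Z_G(0)\ge\B(\pi_*)-\varepsilon\Big]\to1 .
\end{align}

We can now finish the proof of Theorem~\ref{thm:main}. The variable $N^{-1}\log Z_{G_1}(0)$ lies in $[0,\log2]$, and with high probability it equals $N^{-1}\log R_G$. By \eqref{eq:lower} it is asymptotically at least $\B(\pi_*)$ in probability. By \eqref{eq:upper} its mean is asymptotically at most $\B(\pi)$ for every admissible $\pi$. This proves (c). The law $\pi_*$ is itself admissible by Lemma~\ref{lem:finite}. Taking $\pi=\pi_*$ forces convergence in probability, which proves (b).

Finally let $\alpha>\alpha_{ps}$, and suppose that $\mu_0$ were almost surely finite. By Lemma~\ref{lem:scaling}, so would be $\mu_\Lambda$ for every $\Lambda$. The first bound in \eqref{eq:frac} uses only this finiteness, Eq.~\eqref{eq:rho} and local convergence. The same construction would then give fractional matchings with $\sum_m\rho_m\le4\alpha N/\Lambda$. But every fractional matching has $\sum_m\rho_m$ at least as large as the excess of clauses over qubits in the hypercore, which is $\Omega(N)$. For large $\Lambda$ this is a contradiction. \qed

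\section{Concluding remarks}
\label{sec:end}

Below $\alpha_{ps}$, the classical model of Ref.~\cite{Hsu} determines the entire ground space of generic random 3-QSAT. Its solutions span that space, and the entropy follows from its dimer coverings by lowering the spin continuously to one half. The cavity messages needed for this count are single numbers, whereas those of PSAT at positive temperature are distributions on the sphere.

We used $k=3$ essentially in two places: the absence of the subgraphs that obstruct Proposition~\ref{prop:koszul}, and the scaling inequality of Lemma~\ref{lem:scaling}. The cavity equation itself makes sense for any $k$, with $\eta_1\eta_2$ replaced by a product of $k-1$ factors. For $k=6$ on the tree of qubit degree seven it has a finite solution, since $\mu=1$ is a supersolution, although clauses then outnumber qubits. This suggests that the equation also describes the entangled satisfiable phase at larger $k$. We have not proved this.

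Our results concern exact zero modes of $H$, so the temperature goes to zero before $N\to\infty$. They do not locate the boundaries at positive energy density proposed in Ref.~\cite{Hsu}. A first step in that direction would be to decide whether the two limits commute, that is, whether states of energy $o(N)$ can be exponentially more numerous than the ground states counted here.

\appendix

\section{Random graph data}

In this appendix we condition on $M\le N$. The clauses are independent uniform ordered triples of distinct qubits.

\begin{lemma}
\label{lem:tame}
For each fixed $L$, the graph is $L$-tame with high probability, uniformly in $M\le N$.
\end{lemma}

\begin{proof}
Let $j_0=8L+6$. For $j\le j_0$, the expected number of sets of $j$ clauses on $v$ qubits is $O(N^{v-2j})$. With high probability there are none with $v<2j$.

For $j>j_0$ we show that no set of $j$ clauses has $n_3\ge a:=j-L$. Choose the clauses, then $a$ qubits, then three of the $3j$ positions for each of these qubits. The expected number of such sets is at most
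\[
\binom Nj\binom Na\frac{(3j)!}{6^a(N-2)^{3a}}
\le C_LN^{4L}\binom Nj^2\frac{(3j)!}{6^jN^{3j}} .
\]
Now use $(3j)!\le27^j(j!)^3$, $\binom Njj!\le N^je^{-j(j-1)/2N}$ and $j!\le ej(j/e)^j$. The bound becomes
\[
C_L'N^{4L+1}\Big[\frac92\,\frac jN\,e^{-1-j/N}\Big]^j .
\]
The bracket is at most $\min(2j/N,\,0.61)$. The terms with $j_0<j\le\sqrt N$ therefore sum to $O(N^{-3/2})$. The others sum to at most $N^{O(1)}0.61^{\sqrt N}$.
\end{proof}

\begin{lemma}
\label{lem:expansion}
For $\alpha<\alpha_{ps}$ there is $\kappa>0$ such that, with high probability, $|\partial S|\ge(1+\kappa)|S|$ for every set $S$ of clauses.
\end{lemma}

\begin{proof}
With $v=\lfloor3j/2\rfloor\le N$, the expected number of sets of $j$ clauses on at most $v$ qubits is at most
\[
\binom Nj\binom Nv\Big(\frac vN\Big)^{3j}\le\Big(C\sqrt{j/N}\Big)^j .
\]
For a small constant $\gamma\in(0,\frac12)$, the sum over $1\le j\le\gamma N$ is $o(1)$. So with high probability sets of at most $\gamma N$ clauses expand by a factor $3/2$, and larger sets have $|\partial S|\ge\gamma N$.

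Choose $\alpha'\in(\alpha,\alpha_{ps})$ and put $\kappa=(\alpha'-\alpha)\gamma^3/2$. Suppose that, with probability not tending to zero, some larger set has $|\partial S|<(1+\kappa)|S|$. Select one, and add $\mathrm{Poisson}((\alpha'-\alpha)N)$ fresh clauses. With high probability at least $\kappa N\ge\kappa|S|$ of them fall inside $\partial S$. That set of qubits then contains more clauses than qubits. This contradicts the existence, with high probability, of a dimer covering at density $\alpha'$.
\end{proof}

\end{document}
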